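# Sample Size and Iteration Count in Batch Methods for Ill-Conditioned Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how few iterations a batch method needs if it may use no more samples than the stochastic gradient method. The objective is $\lambda$-strongly convex on $\mathbb R^m$, its subgradients grow at most linearly, and its sample gradients are unbiased with variance at most $\omega$. The first part presents a variable metric method that reaches accuracy $\epsilon$, with constant probability, in $\tilde O(1+k^2+\sqrt{L_k/\lambda})$ iterations. Here $L_k$ bounds the curvature outside an unknown subspace of dimension $k$. The method uses $O(\omega/\lambda\epsilon)$ samples, plus a logarithmic number per iteration. For $k=m$ no smoothness is required, and conditioning enters only through logarithms. The second part shows that the term $k^2$ cannot be made linear, for methods that see only gradients and evaluate each fresh batch at one point. On a family of nonsmooth problems with $\omega/\lambda\epsilon\ge m$, nearly optimal sample cost forces $\tilde\Omega(m^{8/7})$ batches, and $\tilde O(m)$ batches force $\tilde\Omega(m\omega/\lambda\epsilon)$ samples. The best exponent, between $8/7$ and $2$, is not determined.

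## 1 Introduction

A batch method has two costs: sample gradients, which can be computed in parallel, and iterations, which cannot. For a $\lambda$-strongly convex objective with gradient variance $\omega$, the number of samples needed for accuracy $\epsilon$ is of order
$$\Theta=\frac{\omega}{\lambda\epsilon},$$
even on one-dimensional quadratics [17]. Byrd, Chin, Nocedal and Wu [2] showed that steepest descent with geometrically growing batches takes $O(\kappa\log(1/\epsilon))$ iterations and, apart from the effect of the initial point, $O(\kappa\Theta)$ samples, where $\kappa$ is the condition number. They then combined dynamic sampling with curvature information to overcome ill-conditioning, but gave no complexity bound for that combination.

Their work raises a general question. Can a method that learns the geometry of the problem keep a small iteration count while spending only $O(\Theta)$ samples?

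Accelerated mini-batch methods attain this sample cost, but they take about $\sqrt\kappa$ iterations [6]. Cutting plane methods take $\tilde O(m)$ iterations in dimension $m$, with only logarithmic dependence on conditioning, but their known sample cost is $\tilde O(m+m\Theta)$ [12, 20, 21]. Marsden, O'Carroll, Sidford and Zhang [12] remove the extra factor $m$ when the noise is spread evenly over all directions. They leave open whether an additive bound, which in our notation reads $\tilde O(m+\Theta)$, holds under a variance assumption alone.

In the first part of the paper we give a method that uses
$$O(\Theta)+\tilde O(m^2)\ \text{ samples}\qquad\text{and}\qquad \tilde O(m^2)\ \text{ iterations}$$
and succeeds with constant probability. Beyond strong convexity, it needs only bounded variance and linear growth of the subgradients. The dimension can be replaced by the number of ill-conditioned directions. If the curvature is at most $L_k$ outside some subspace of dimension $k$, then $m^2$ becomes $1+k^2+\sqrt{L_k/\lambda}$ (Theorem 4.4). The method is not told the subspace, and no continuity of the Hessian is assumed. Its main device is to subtract a sample variance estimate from every update of the metric.

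In the second part we show that the additive bound $\tilde O(m+\Theta)$ is false for methods that see only fresh sample gradients. Moreover, when $\Theta\ge m$, such a method can match the iteration count of cutting planes on nonsmooth problems only by paying their full factor $m$ in samples, up to logarithms (Theorem 5.1 and Corollary 5.2).

## 2 Preliminaries

We minimize a $\lambda$-strongly convex function $J:\mathbb R^m\to\mathbb R$ with minimizer $w_*$. The symbol $\nabla J(w)$ denotes a fixed measurable choice of subgradient. We make three assumptions.

**(A1)** A *sample gradient* at $w$ has mean $\nabla J(w)$, and its expected squared Euclidean distance from the mean is at most $\omega$. Every evaluation uses a new, independent sample. A *batch gradient* of size $n$ is the mean of $n$ sample gradients at one point.

**(A2)** For some $G,L\ge0$ and all $w$, we have $\|\nabla J(w)\|_2\le G+L\|w-w_*\|_2$.

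**(A3)** There are a subspace $U$ of dimension $k$ and a constant $L_k\ge 0$ such that, with $\Pi$ the orthogonal projector onto $U^\perp$,
$$\|\Pi(\nabla J(w)-\nabla J(w'))\|_2^2\le L_k\,(\nabla J(w)-\nabla J(w'))^T(w-w')\quad\text{for all }w,w'. \tag{2.1}$$

Assumption (A1) is the variance assumption of [2]. If the gradient is $L$-Lipschitz, (A2) holds with $G=0$, and we write $\kappa=L/\lambda$.

Assumption (A3) always holds with $k=m$ and $L_m=0$. That case covers the hinge loss and $L_1$ penalties, together with a ridge term.

Now suppose that $J$ is twice continuously differentiable and $\nabla^2J(w)\preceq H$ for a fixed matrix $H$. Then (A3) holds for every $k<m$, with $U$ the leading $k$-dimensional eigenspace of $H$ and $L_k$ the next eigenvalue. Indeed, the gradient difference equals $B(w-w')$ for some $0\preceq B\preceq H$, and $\|\Pi Bv\|_2^2\le\|\Pi B\Pi\|_2\,v^TBv$. For a linear predictor with ridge parameter $\lambda$ and a loss whose second derivative lies in $[0,1]$, one can take $H$ to be the second moment matrix of the features plus $\lambda I$.

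Throughout, $C$ denotes an absolute constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of the problem parameters. For the current positive definite matrix $A$ of the algorithm we write
$$\|v\|_A^2=v^TAv,\qquad \|g\|_*^2=g^TA^{-1}g,\qquad \|E\|_{F,A}=\|A^{-1/2}EA^{-1/2}\|_F .$$

## 3 A Variable Metric Method with Dynamic Sampling

The method runs in stages. A stage starts from a point whose optimality gap is at most $\Delta$ and aims to reduce it to $\Delta/2$. We describe it after replacing $J$ by
$$w\mapsto \Delta^{-1}J\big(\sqrt{\Delta/\lambda}\;w\big). \tag{3.1}$$
In these units $\lambda=\Delta=1$, and the quantities $\omega,G^2,L,L_k$ become $\omega/\lambda\Delta$, $G^2/\lambda\Delta$, $L/\lambda$, $L_k/\lambda$.

To motivate the iteration, consider an accelerated method that compares the gradients at a point $y$ and at a nearby trial point $y'$. If they nearly agree, the usual accelerated step makes progress. If their scaled difference $\delta$ is large, we enlarge the metric by $\gamma\delta\delta^T$, as in the space dilation methods of Shor [19]. A determinant argument limits how often this happens, provided that $\gamma$ is somewhat larger than $k$.

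Replacing $\delta$ by a sampled vector $d$ would add $\gamma$ times the covariance of $d$ to the metric, on average. This bias accumulates, and suppressing it through larger batches costs a factor $\gamma$. We therefore take two independent estimates $d,\tilde d$, with mean $\bar d$, and use
$$\tfrac12(d\tilde d^T+\tilde dd^T)=\bar d\bar d^T-\tfrac14(d-\tilde d)(d-\tilde d)^T. \tag{3.2}$$
The last term is the sample estimate of the covariance of $\bar d$. The matrix (3.2) is an unbiased estimate of $\delta\delta^T$, but it can be indefinite, so the analysis must show that the metric stays positive definite.

Given an iteration count $T$ and a failure probability $p\in(0,1)$, let $q$ be the smallest odd integer with $q\ge8\log(8T/p)$, and set
$$\alpha=\frac{24}{T},\qquad \tau=8\sqrt{\frac qT},\qquad \gamma=\frac1{200\tau},\qquad n=\max\Big\{1,\Big\lceil \frac{C_0\,\omega}{pT}\Big\rceil\Big\}, \tag{3.3}$$
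where $C_0$ is an absolute constant. Batches have size $n$ unless stated otherwise.

> **Algorithm 3.1: One Stage of the Variance-Corrected Metric Method**
>
> **Initialize:** $x=z=w_0$ and $A=I$.
>
> **Repeat** $T$ times:
>
> 1. Set $y=(x+\alpha z)/(1+\alpha)$. Compute a batch gradient $\hat g$ at $y$, and set $f=\alpha\hat g/\max\{1,\|\alpha\hat g\|_*/\tau\}$.
> 2. Set $z'=z-36A^{-1}f$ and $y'=(x+\alpha z')/(1+\alpha)$.
> 3. At each of $y$ and $y'$, compute $q$ batch gradients of size $\lceil n/q\rceil$ and take the median of their norms $\|\cdot\|_*$. Let $\mu$ be $\alpha$ times the larger median. Set $\theta=1/\max\{1,\mu/\tau\}$.
> 4. Compute batch gradients $g,\tilde g$ at $y$ and $g',\tilde g'$ at $y'$. Set
> $$u=\tfrac12\alpha\theta(g+g'),\qquad d=\alpha\theta(g'-g),\qquad \tilde d=\alpha\theta(\tilde g'-\tilde g).$$
> 5. Set $D=\frac\gamma2(d\tilde d^T+\tilde dd^T)$ and $A^+=A+D$. If $A^+$ is not positive definite, return $w_0$.
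> 6. Set
> $$z^+=z-(A^+)^{-1}\big(u+D(z-x)\big),\qquad x^+=(1-\theta)x+\tfrac\theta2(y+y'),$$
> and replace $(x,z,A)$ by $(x^+,z^+,A^+)$.
>
> **Return** the average of the points $(y+y')/2$, weighted by their values of $\theta$.

An iteration evaluates at most $7n+2q$ sample gradients, at only two points. If $A^{-1}$ is maintained by rank-two updates, the linear algebra costs $O(qm\min\{m,T\})$ operations per iteration, regardless of $n$.

## 4 Complexity of the Variable Metric Method

We first derive inequalities that hold along every sample path on which the iterates stay under control. We then show that control is kept with probability at least $1-p$. Until Theorem 4.4 we use the units (3.1). After a translation we may assume that $w_*=0$ and $J(w_*)=0$.

### 4.1 Deterministic Estimates

Assume that $36\tau\le1$. For each iteration define
$$a=\alpha\theta\nabla J(y),\qquad a'=\alpha\theta\nabla J(y'),\qquad \delta=a'-a,\qquad e=\tfrac12(a^Ty+a'^Ty').$$
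By convexity, both terms in $e$ are nonnegative, and
$$e\ge\tfrac12\alpha\theta\,\big(J(y)+J(y')\big). \tag{4.1}$$
The noise-free counterpart of $A$ is defined by $V_0=I$ and $V^+=V+\gamma\delta\delta^T$.

We call an iteration *regular* if
$$\tfrac23V\preceq A\preceq\tfrac43V, \tag{4.2}$$
$$\|z\|_A\le3,\qquad\|x\|_A\le30, \tag{4.3}$$
$$\big|\mu-\alpha\max\{\|\nabla J(y)\|_*,\|\nabla J(y')\|_*\}\big|\le\tau/2. \tag{4.4}$$
The definition of $\theta$ then gives
$$\max\{\|a\|_*,\|a'\|_*\}\le\tfrac32\tau,\qquad\text{and}\qquad \max\{\|a\|_*,\|a'\|_*\}\ge\tfrac12\tau\ \text{ if }\theta<1. \tag{4.5}$$
Since $\|f\|_*\le\tau$, we also have
$$\|\delta\|_*\le3\tau,\quad \|z'\|_A\le4,\quad \|y-x\|_A\le33\alpha,\quad\|y'-x\|_A\le34\alpha,\quad\|y'-y\|_A\le36\alpha\tau. \tag{4.6}$$

The sampling errors are
$$\hat\xi=\alpha(\hat g-\nabla J(y)),\qquad \xi=u-\tfrac12(a+a'),\qquad E=D-\gamma\delta\delta^T .$$
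They enter through the three quantities
$$\eta=\|\hat\xi\|_*^2+\|\xi\|_*^2+\|E\|_{F,A}^2,\qquad \rho'=\tfrac12x^TEx,\qquad \rho=\rho'-\xi^Tz-\tfrac12(z-x)^TE(z-x).$$
Finally, let $Z=\frac12z^TAz$ and $X=\frac12x^TAx$, and let $Z^+,X^+$ be the same expressions at $(x^+,z^+,A^+)$.

**Lemma 4.1** *Suppose that an iteration is regular and that $A^+,V^+$ also satisfy* (4.2). *Then*
$$Z^++J(x^+)\le Z+J(x)-\tfrac12e-\|a\|_*^2+\rho+C\big(\tau\|\delta\|_*+\alpha\tau+\eta\big), \tag{4.7}$$
$$X^+\le X+\tfrac12e+\rho'+C\alpha\tau+441/T. \tag{4.8}$$

**Proof.** The two instances of (4.2), together with $\gamma\delta\delta^T\preceq9\gamma\tau^2A$, give $\frac12A\preceq A^+\preceq3A$. Let $h=u+D(z-x)$. Expanding step 6,
$$Z^+=Z-u^Tz+\tfrac12x^TDx-\tfrac12(z-x)^TD(z-x)+\tfrac12h^T(A^+)^{-1}h .$$
We substitute $D=\gamma\delta\delta^T+E$ and drop a nonpositive term to get
$$Z^+\le Z-\tfrac12(a+a')^Tz+\tfrac\gamma2(\delta^Tx)^2+\rho+\|h\|_*^2. \tag{4.9}$$
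We bound the terms of (4.9) in turn.

*The linear term.* Since $\alpha(z-y)=y-x$, convexity gives $a^T(z-y)\ge\theta(J(y)-J(x))$. In the same way, $a'^T(z'-y')\ge\theta(J(y')-J(x))$. The mean of the two right-hand sides is at least $J(x^+)-J(x)$. As $z-z'=36A^{-1}f$,
$$\tfrac12(a+a')^Tz\ge e+J(x^+)-J(x)+18\,a^TA^{-1}f-18\tau\|\delta\|_*. \tag{4.10}$$
We claim that
$$a^TA^{-1}f\ge\tfrac16\|a\|_*^2-\|\hat\xi\|_*^2. \tag{4.11}$$
Write $v=\alpha\nabla J(y)$. Then $a=\theta v$ and $f=c(v+\hat\xi)$, with $c=\min\{1,\tau/\|v+\hat\xi\|_*\}$. If $\|\hat\xi\|_*\le\frac12\|v\|_*$, then by (4.5),
$$a^TA^{-1}f\ge\tfrac12\|a\|_*\min\{\|v\|_*,\tfrac23\tau\}\ge\tfrac29\|a\|_*^2 .$$
Otherwise $\frac16\|a\|_*^2\le\frac23\|\hat\xi\|_*^2$, while
$$a^TA^{-1}f\ge\theta c\,\big(\|v\|_*^2-\|v\|_*\|\hat\xi\|_*\big)\ge-\tfrac14\|\hat\xi\|_*^2 .$$
So (4.11) holds in both cases.

*The growth of the metric.* We have
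$$\delta^Tx=a'^Ty'-a^Ty-a'^T(y'-x)+a^T(y-x),$$
so $|\delta^Tx|\le2e+101\alpha\tau$ by (4.5) and (4.6). Also $|\delta^Tx|\le\|\delta\|_*\|x\|_A\le90\tau$. Multiplying the two bounds,
$$\tfrac\gamma2(\delta^Tx)^2\le\tfrac12e+23\alpha\tau. \tag{4.12}$$

*The last term.* We can write
$$h=a+\big[\tfrac12+\gamma\delta^T(z-x)\big]\delta+\xi+E(z-x),$$
and the bracket is at most $\frac12+\frac{99}{200}<1$ in absolute value. Since $\|\delta\|_*^2\le3\tau\|\delta\|_*$,
$$\|h\|_*^2\le2\|a\|_*^2+C(\tau\|\delta\|_*+\eta). \tag{4.13}$$
Substituting (4.10)–(4.13) in (4.9) proves (4.7).

For (4.8), note that $x^+$ is a convex combination of $x$ and $(z+z')/2$, with weight at most $\alpha$ on the latter. That point has $A$-norm at most $3.5$, and $A^+\preceq3A$. Hence
$$X^+\le\tfrac12x^TA^+x+\tfrac32(3.5)^2\alpha=X+\tfrac\gamma2(\delta^Tx)^2+\rho'+441/T,$$
and (4.12) completes the proof. $\square$

The next lemma is the only place where (A2) and (A3) are used.

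**Lemma 4.2** *Let $\Lambda\ge\log(3+L+G^2)$. If iterations $0,\dots,t$ are regular, then*
$$Q_t:=\sum_{i\le t}\delta_i^TA_i^{-1}\delta_i\le C\Big(\tau k\Lambda+\frac{qL_k}{T^2}\Big). \tag{4.14}$$

**Proof.** By (4.2) and (4.6), the number $\gamma\delta_i^TV_i^{-1}\delta_i$ is at most $1$ and at least $\frac23\gamma\delta_i^TA_i^{-1}\delta_i$. The determinant formula for a rank-one update, with $\log(1+s)\ge s/2$ on $[0,1]$, gives
$$\log\det V_{t+1}\ge\gamma Q_t/3 .$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. Therefore
$$\log\det V_{t+1}\le k\log\Big(1+\gamma\sum_{i\le t}\|\delta_i\|_2^2\Big)+\gamma\sum_{i\le t}\|\Pi\delta_i\|_2^2 .$$
Since $A\succeq\frac23I$, the points $y,y'$ have Euclidean norm at most $37$. Thus $\|\delta\|_2\le2\alpha(G+37L)$. As $4\gamma T\alpha^2\le1$, the first term is at most $Ck\Lambda$. For the second, (2.1) and (4.6) give
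$$\|\Pi\delta\|_2^2\le\alpha\theta L_k\,\delta^T(y'-y)\le108\,\alpha^2\tau^2L_k .$$
Inserting the values (3.3) yields (4.14). $\square$

### 4.2 Stochastic Analysis

**Theorem 4.3** *There are absolute constants $C_0,C_1$ with the following property. Suppose that* (A1)–(A3) *hold with $\lambda=1$, that $J(w_0)-J(w_*)\le1$, and that*
$$T\ge C_1\big[(k+1)^2\Lambda^2q^3+q\sqrt{L_k}\,\big], \tag{4.15}$$
*with $\Lambda$ as in Lemma 4.2. Then, with probability at least $1-p$, Algorithm 3.1 returns a point whose optimality gap is at most $1/2$.*

**Proof.** Let $\nu^2=\alpha^2\omega/n$, so that $T\nu^2\le576\,p/C_0$. For large $C_0$ we have $T\nu^2\le1$ and $\nu\le\tau$. For large $C_1$ we have $36\tau\le1$.

Let $\mathcal F_t$ be generated by all samples used before step 4 of iteration $t$. Let $\chi_t$ be the indicator that iterations $0,\dots,t$ are reached and are regular. It is $\mathcal F_t$-measurable.

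*The medians.* Suppose that (4.2) holds at the start of an iteration. By Chebyshev's inequality, $\alpha$ times a batch gradient of step 3 has $\|\cdot\|_*$-error above $\tau/2$ with conditional probability at most $6q\nu^2/\tau^2\le\frac14$. By Hoeffding's inequality, each scaled median is off by more than $\tau/2$ with probability at most $\exp(-q/8)\le p/(8T)$. So, outside an event of probability $p/4$, condition (4.4) holds whenever (4.2) does.

*The scalar errors.* Condition on $\mathcal F_t$, with $\chi_t=1$. The vectors $\zeta=d-\delta$ and $\tilde\zeta=\tilde d-\delta$ are independent and have mean zero, and $\mathbb E\|\zeta\|_*^2$ and $\mathbb E\|\tilde\zeta\|_*^2$ are at most $3\nu^2$. The matrix $E$ is the symmetric part of $\gamma(\delta\tilde\zeta^T+\zeta\delta^T+\zeta\tilde\zeta^T)$. Hence it has mean zero, and
$$\mathbb E\big[\|E\|_{F,A}^2\mid\mathcal F_t\big]\le3\gamma^2(54\tau^2\nu^2+9\nu^4)\le\nu^2. \tag{4.16}$$
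Likewise, $\xi$ has mean zero and $\mathbb E[\|\xi\|_*^2\mid\mathcal F_t]\le\nu^2$. So $\chi_t\rho_t$ and $\chi_t\rho_t'$ are martingale differences with second moments at most $C\nu^2$.

Conditioning instead on the start of the iteration, and bounding $\chi_t$ by the indicator of (4.2), gives $\mathbb E[\chi_t\|\hat\xi_t\|_*^2]\le\frac32\nu^2$. Thus $\mathbb E[\chi_t\eta_t]\le4\nu^2$. Let $C'$ be the constant of Lemma 4.1. By the inequalities of Doob and Markov, outside an event of probability $CT\nu^2$ we have, for all $t$,
$$\Big|\sum_{i\le t}\chi_i\rho_i\Big|\le\tfrac14,\qquad\Big|\sum_{i\le t}\chi_i\rho_i'\Big|\le\tfrac14,\qquad C'\sum_{i\le t}\chi_i\eta_i\le\tfrac14. \tag{4.17}$$

*The error in the metric.* Set $W_0=0$. If $\chi_t=0$, let $W_{t+1}=W_t$. If $\chi_t=1$, let
$$W_{t+1}=\big\|V_{t+1}^{-1/2}(A_{t+1}-V_{t+1})V_{t+1}^{-1/2}\big\|_F^2 .$$
For symmetric $S$ and $0\preceq P\preceq P'$, we have
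$$\operatorname{tr}(PSPS)\le\operatorname{tr}(P'SPS)\le\operatorname{tr}(P'SP'S).$$
When $\chi_t=1$, the matrix $V_{t+1}$ is $\mathcal F_t$-measurable, $V_{t+1}^{-1}\preceq V_t^{-1}\preceq\frac43A_t^{-1}$, and $A_{t+1}-V_{t+1}=A_t-V_t+E_t$. The cross term in $W_{t+1}$ has conditional mean zero, so (4.16) gives
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t+2\nu^2 .$$
Therefore $W_t+2\nu^2(T-t)$ is a nonnegative supermartingale, and $\max_tW_t\le\frac19$ outside an event of probability $18T\nu^2$.

We fix $C_0$ so that all the exceptional events together have probability at most $p$, and we work outside them.

*Every iteration is regular.* Strong convexity gives $Z_0=X_0\le J(w_0)\le1$, so iteration $0$ is regular. Suppose that iterations $0,\dots,t$ are regular. Since $W_{t+1}\le\frac19$, condition (4.2) holds at $t+1$. In particular the algorithm does not stop in step 5, and Lemma 4.1 applies to all these iterations.

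By the Cauchy–Schwarz inequality and Lemma 4.2,
$$\sum_{i\le t}\big(\tau\|\delta_i\|_*+\alpha\tau\big)\le8\sqrt{qQ_t}+24\tau,\qquad qQ_t\le C\Big(\frac{k\Lambda q^{3/2}}{\sqrt T}+\frac{q^2L_k}{T^2}\Big).$$
We fix $C_1$ so that (4.15) makes $Q_t\le1$ and makes the first sum at most $1/(2C')$. Summing (4.7) and using (4.17),
$$Z_{t+1}+J(x_{t+1})+\tfrac12\sum_{i\le t}e_i+\sum_{i\le t}\|a_i\|_*^2\le3. \tag{4.18}$$
Summing (4.8) then gives $X_{t+1}\le1+3+\frac14+\frac12+441<450$. Thus (4.3) holds at $t+1$, which completes the induction.

*The output.* By (4.5), an iteration with $\theta<1$ satisfies $\tau^2/4\le2\|a\|_*^2+2\|\delta\|_*^2$. By (4.18) and $Q_{T-1}\le1$, there are at most $32/\tau^2\le T/2$ such iterations. Hence $\alpha\sum_t\theta_t\ge12$. By convexity, (4.1) and (4.18), the gap at the returned point is at most
$$\frac{\sum_te_t}{\alpha\sum_t\theta_t}\le\frac6{12}.\qquad\square$$

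We now let the sample size grow from stage to stage. Suppose that $J(w_0)-J(w_*)\le\Delta_0$ and $0<\epsilon<\Delta_0$, and let $S=\lceil\log_2(\Delta_0/\epsilon)\rceil$. For $j=S,S-1,\dots,1$, run Algorithm 3.1 from the previous output, with
$$\Delta=2^j\epsilon\qquad\text{and failure probability}\qquad p_j=\tfrac p3\big(\tfrac34\big)^j. \tag{4.19}$$
Apart from rounding, the batch size increases by the factor $3/2$ at each stage.

**Theorem 4.4** *Let $J$ be $\lambda$-strongly convex and satisfy* (A1)–(A3). *Define*
$$\Lambda=\log\Big(3+k+\frac{L+L_k}\lambda+\frac{G^2}{\lambda\epsilon}+\frac{\Delta_0}\epsilon+\frac1p\Big),\qquad T=\Big\lceil C_2\Big((k+1)^2\Lambda^5+\Lambda\sqrt{L_k/\lambda}\Big)\Big\rceil,$$
*where $C_2$ is a sufficiently large absolute constant. With probability at least $1-p$, the method* (4.19) *returns $w$ with $J(w)-J(w_*)\le\epsilon$. It performs at most $ST$ iterations, and the number of sample gradients is at most*
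$$C\Big(\frac{\omega}{p\lambda\epsilon}+ST\Lambda\Big). \tag{4.20}$$

**Proof.** In every stage $q\le C(\Lambda+\log C_2)$, so (4.15) holds in the units (3.1) once $C_2$ is large. By Theorem 4.3, stage $j$ takes a gap of at most $2^j\epsilon$ to a gap of at most $2^{j-1}\epsilon$, with conditional probability at least $1-p_j$. Moreover $\sum_jp_j\le p$. Stage $j$ uses at most
$$T(7n+2q)\le21\,C_0\big(\tfrac23\big)^j\frac{\omega}{p\lambda\epsilon}+CT\Lambda$$
sample gradients. Summing over $j$ gives (4.20). $\square$

The first term in (4.20) involves no dimension, condition number or logarithm. The method uses $\lambda,\omega,\Delta_0,\epsilon,p$ and $T$. The other problem constants matter only in choosing $T$.

**Corollary 4.5** *Let $J$ be convex and $G$-Lipschitz on $\mathbb R^m$, with a minimizer within distance $R$ of $w_0$. Suppose that* (A1) *holds and that $\epsilon\le GR$. Then an $\epsilon$-optimal point can be found with probability $9/10$ using $\tilde O(m^2)$ iterations and*
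$$O(\omega R^2/\epsilon^2)+\tilde O(m^2)$$
*sample gradients, where $\tilde O$ hides powers of $\log(3mGR/\epsilon)$.*

**Proof.** Add $\frac\lambda2\|w-w_0\|_2^2$ to $J$, with $\lambda=\epsilon/R^2$. This raises the minimum by at most $\epsilon/2$. The new minimizer lies within $G/\lambda$ of $w_0$, so (A2) holds with constants $2G$ and $\lambda$. Apply Theorem 4.4 with $k=m$, $\Delta_0=GR$ and accuracy $\epsilon/2$. $\square$

Table 4.1 compares Theorem 4.4 with earlier bounds.

| Method | Iterations | Sample gradients |
|---|---|---|
| Dynamic sample gradient [2] | $\kappa$ | $\kappa\Theta$ |
| Accelerated mini-batch [6] | $\sqrt\kappa$ | $\sqrt\kappa+\Theta$ |
| Sampled cutting planes [12, 20] | $m$ | $m+m\Theta$ |
| Theorem 4.4, $k=m$ | $m^2$ | $m^2+\Theta$ |
| Theorem 4.4, general $k$ | $k^2+\sqrt{L_k/\lambda}$ | $k^2+\sqrt{L_k/\lambda}+\Theta$ |

*Table 4.1: Orders of the two costs, omitting logarithms and the effect of the initial point. Here $\Theta=\omega/\lambda\epsilon$.*

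For example, suppose that $\nabla^2J\preceq H$ and that the $j$-th eigenvalue of $H$ is at most $\lambda+Lj^{-r}$. Taking $k$ near $\kappa^{1/(r+4)}$ gives $\tilde O(\kappa^{2/(r+4)})$ iterations in any dimension. This improves on $\sqrt\kappa$ for every $r>0$. If the bound is $\lambda+L2^{-j}$, a polylogarithmic number of iterations suffices.

## 5 A Lower Bound for Batch Methods

With exact gradients, $\tilde O(m)$ evaluations are enough [21]. We now show that this count is incompatible with optimal sample cost.

A *batch method* is any randomized procedure that repeatedly chooses a point and a positive batch size, and then sees every sample gradient of a fresh batch at that point. Its choices may depend on all earlier observations, and its computation is unrestricted. It does not see function values. One iteration of Algorithm 3.1 amounts to two such batches.

**Theorem 5.1** *There is an absolute constant $C_3$ with the following property. Let $K\ge10$ and $N\ge m$ be integers, and suppose that*
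$$m\ge C_3K^4\log (3m),\qquad \frac{\omega}{\lambda\epsilon}\ge C_3K^7\,\frac Nm\,\log (3m). \tag{5.1}$$
*Consider a batch method that always uses at most $N$ sample gradients and at most*
$$T=\Big\lfloor\frac{mK}{20\log(3m)}\Big\rfloor$$
*batches. Then there is a nonsmooth $\lambda$-strongly convex problem on $\mathbb R^m$ on which it finds an $\epsilon$-optimal point with probability less than $1/10$. The problem satisfies* (A1) *with additive Gaussian noise, satisfies* (A2) *with $L=\lambda$ and $G^2\le m^3\lambda\epsilon$, and has $J(0)-J(w_*)\le8\epsilon$.*

### 5.1 Construction of the Problem

The objective has a narrow valley whose orientation is obscured by the noise. Inside the valley lie $K$ affine pieces that can be discovered only one after another. Each discovery requires a move in a new direction, after which the valley must be located again.

The ratios $\omega/\lambda\epsilon$, $G^2/\lambda\epsilon$ and $L/\lambda$ are unchanged by rescaling the variable and the objective. We may therefore take $\epsilon=K$ and $\lambda=1/(100K^2)$. Set
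$$\ell=\lceil 30000K^4\log m\rceil,\qquad d=m-\ell,\qquad \beta=16K,\qquad M=10\beta\sqrt d,\qquad n_0=\lceil2N/d\rceil .$$
For large $C_3$, the hypotheses (5.1) give
$$d\ge m/2,\qquad n_0\ell\beta^2\le\omega. \tag{5.2}$$

Write $w=(s,v)\in\mathbb R^\ell\times\mathbb R^d$. Draw independent vectors $u_1,\dots,u_K\sim\mathcal N(0,I/\ell)$ and $b_1,\dots,b_d\sim\mathcal N(0,\beta^2I)$ in $\mathbb R^\ell$, and let $B$ have rows $b_i^T$. Let $F$ be the maximum of the following *pieces*:

- the *links* $-u_j^Ts-4j$, for $j=1,\dots,K$;
- the *walls* $\pm(Mv_i-b_i^Ts)-8K$, for $i=1,\dots,d$;
- the *radial piece* $\|s\|_2/\sqrt K-18K$.

The objective is $J=F+\frac\lambda2\|w\|_2^2$. The *active* piece at a point is the first maximal one in a fixed order, and it determines $\nabla J$. For the radial piece we use the zero subgradient at $s=0$. A sample gradient is $\nabla J(w)$ plus $\mathcal N(0,(\omega/\ell)I)$ noise in the $s$-coordinates.

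We realize the noise through independent lists of Gaussian vectors. The $r$-th sample taken while a wall of row $i$ is active has $s$-part $\mp(b_i+\xi_{i,r})+\lambda s$, with the sign determined by the wall. A separate list serves all other pieces. By the symmetry of the noise, this has the required distribution.

Let $s^\circ=9K\sum_ju_j$. Call the instance *good* if
$$|u_i^Tu_j-\mathbf 1_{i=j}|\le\frac1{10K}\ \text{ for all }i,j,\qquad\|Bs^\circ\|_2\le M\|s^\circ\|_2,\qquad\|B\|_F\le10\beta\sqrt{d\ell}.$$
Each condition fails with probability at most $0.01$, by Chebyshev's or Markov's inequality.

On a good instance, $u_j^Ts^\circ\ge8K$ for all $j$ and $\|s^\circ\|_2\le10K^{3/2}$. The point $w^\circ=(s^\circ,Bs^\circ/M)$ therefore has $F(w^\circ)=-8K$ and $\|w^\circ\|_2^2\le200K^3$. The walls ensure that $F\ge-8K$ everywhere, so
$$-8K\le J(w_*)\le-7K. \tag{5.3}$$
As $J(0)<0$, the initial gap is at most $8\epsilon$. The function $F$ is $250Km$-Lipschitz, so (A2) holds with $L=\lambda$ and $G=500Km$. By (5.1), $G^2\le m^3\lambda\epsilon$.

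### 5.2 Proof of the Bound

Let $\mathcal V$ be the event that the method evaluates batches at $K-1$ points $(s,v)$, listed in order of time, with these two properties:

(a) each point satisfies $|Mv_i-b_i^Ts|\le8K$ for all $i$;

(b) each $s$ is at distance at least $2$ from the span of the earlier $s$ in the list.

We show that success nearly always implies $\mathcal V$, and that $\mathcal V$ is unlikely.

**Proof of Theorem 5.1.** *Step 1: success requires $\mathcal V$.* For $0\le j<K$, let *run $j$* be the run of the method when all links after the $j$-th are deleted, with the same noise lists and internal randomness. Its points, including the output, number at most $T+1$ and are independent of $u_{j+1},\dots,u_K$.

Put $\iota=1/(40K^{3/2})$. Let $\mathcal E$ be the following event: for all $j<t\le K$ and every set of at most $K$ points of run $j$, the projection of $u_t$ on the span of their $s$-parts has norm at most $\iota$.

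For a fixed subspace of dimension at most $K$, Gaussian concentration shows that the projection exceeds $4\sqrt{K\log m/\ell}\le\iota$ with probability at most $m^{-4.5K}$. There are at most $K^2m^{2K}$ choices of $j$, $t$ and the set. Hence $\Pr(\mathcal E)\ge0.99$.

Assume $\mathcal E$ and a good instance. The actual run agrees with run $j$ up to and including the choice of the first point at which a link of index greater than $j$ is active. If that point exists, call its $s$-part $s_{j+1}$.

The active link there is at most $\iota\|s_{j+1}\|_2$, and it is at least the radial piece. It follows that
$$\|s_{j+1}\|_2\le20K^{3/2},\qquad|u_t^Ts_{j+1}|\le\tfrac12\quad\text{for all }t>j. \tag{5.4}$$
Consecutive offsets differ by $4$, so the active link is link $j+1$. Its value is negative, so all walls are negative and (a) holds.

Now let $j\ge1$. Link $j+1$ is at least link $j$ at this point, so $u_j^Ts_{j+1}\ge3.5$. Let $P$ project onto the span of $s_1,\dots,s_j$. These come from points of run $j-1$, so $\|Pu_j\|_2\le\iota$. By (5.4),
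$$u_j^T(I-P)s_{j+1}\ge3.5-\iota\|s_{j+1}\|_2\ge3 .$$
Since $\|u_j\|_2\le1.1$, we get $\|(I-P)s_{j+1}\|_2\ge2$. Thus, if link $K$ is ever active, the points with $s$-parts $s_2,\dots,s_K$ witness $\mathcal V$.

If link $K$ is never active, the output is that of run $K-1$. Either its $s$-part has norm above $20K^{3/2}$ and the radial piece is positive, or link $K$ is at least $-4K-\frac12$. In both cases the gap exceeds $K=\epsilon$, by (5.3).

*Step 2: $\mathcal V$ is unlikely.* Let $I$ be the set of rows from whose lists more than $n_0$ samples are taken. Then $|I|\le N/n_0\le d/2$. Define the *record* of a run to be its sequence of active pieces together with $I$. There are at most $(3m)^T2^d$ records.

Fix a possible record and a set of $K-1$ batch indices. Condition on the following data:

- the links, the internal randomness, and the noise list for the pieces other than walls;
- the vector $b_i$ and its entire noise list, for $i\in I$;
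- the observations $b_i+\xi_{i,r}$ with $r\le n_0$, for $i\notin I$.

Simulate the method by supplying samples for the pieces named in the fixed record. Abandon the simulation if it requests data outside this collection or outlasts the record. The simulated points are determined by the conditioning. They equal the actual points whenever the actual run has the fixed record.

Under the conditioning, the rows $b_i$ with $i\notin I$ are independent Gaussian vectors. By (5.2), each has covariance
$$\big(\beta^{-2}+n_0\ell/\omega\big)^{-1}I_\ell\succeq\tfrac12\beta^2I_\ell .$$
Suppose that the selected simulated points satisfy (b). Given the inner products of $b_i$ with the earlier selected $s$-parts, the next inner product is Gaussian with standard deviation at least $\sqrt2\beta$. It falls in a specified interval of length $16K$ with probability at most
$$\frac{16K}{2\sqrt\pi\,\beta}<\exp(-1).$$
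So (a) holds at all the selected points with conditional probability at most $\exp(-(K-1)d/2)$.

There are at most $2^T$ sets of indices. Since $T\log(3m)\le Kd/10$ and $K\ge10$, a union bound gives
$$\Pr(\mathcal V)\le(3m)^T\,2^d\,2^T\exp\big(-(K-1)d/2\big)\le\exp(-0.18Kd)\le0.01 .$$

By Step 1, the probability that the instance is good and the method succeeds is at most $0.02$. Good instances have probability at least $0.97$, so on one of them the success probability is below $1/10$. $\square$

**Corollary 5.2** *Fix $r>0$, let $m$ be large, and let $\Theta=\omega/\lambda\epsilon\ge m$. Suppose that a batch method succeeds with probability at least $1/2$ on all problems with the properties listed in Theorem 5.1.*

1. *If it uses at most $\Theta\log^rm$ samples, it needs $\tilde\Omega(m^{8/7})$ batches.*
2. *If it uses at most $m\log^rm$ batches, it needs $\tilde\Omega(m\Theta)$ samples.*

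*Here $\tilde\Omega$ hides powers of $\log m$. In particular, no batch method has sample cost $\tilde O(m+\Theta)$ for all $m$ and $\Theta$.*

**Proof.** For the first claim, apply Theorem 5.1 with $N=\lfloor\Theta\log^rm\rfloor$ and
$$K=\Big\lfloor\big(m/(C_3\log^rm\,\log(3m))\big)^{1/7}\Big\rfloor .$$
For the second, take $K=\lceil40\log^rm\,\log(3m)\rceil$ and $N=\lfloor m\Theta/(C_3K^7\log(3m))\rfloor$. For the last, take $\Theta=m$ in the first claim and note that every batch contains a sample. $\square$

The regularization term is known to the method and conceals nothing, so the same proof applies to $F$ itself. This function is convex and Lipschitz, and it has the minimizer $w^\circ$ within distance $R=15K^{3/2}$ of the origin. Here $\omega R^2/\epsilon^2=2.25\,\Theta$. Hence the bound of Corollary 4.5 cannot be improved to $\tilde O(\omega R^2/\epsilon^2+m)$ in this model.

## 6 Related Work

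The use of variance estimates to control batch sizes, proposed in [2], was developed further by Bollapragada, Byrd and Nocedal [1]. Ji and Lan [9] give accelerated methods that adapt both steplengths and batch sizes. Their iteration bounds depend polynomially on the largest curvature. Subsampled Newton methods [18] and streaming variance reduction [5] use additional regularity of the individual losses, and their sample size requirements involve a condition number.

The closest work is [12], discussed in the introduction. Corollary 4.5 shows that, under a variance bound alone, the dimension need not multiply the statistical term. Corollary 5.2 shows that a superlinear additive term is then unavoidable.

Parallel methods based on Gaussian smoothing [4, 8] obtain nearly optimal sample cost at high accuracy in $\tilde O(m^{1/3}\epsilon^{-2/3})$ rounds, on normalized Lipschitz problems. Their sample bounds involve the full second moment of the gradient rather than its variance. They evaluate many points per round, so our lower bound on batches does not bound their rounds. A parallel algorithm specific to binary classification is given in [10].

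With exact gradients, Liu et al. [11] obtain $\tilde O(k+\sqrt{L_k/\lambda})$ evaluations for quadratics, with extensions that assume a Lipschitz Hessian. Mokhtari and Patitucci [14] give recent global bounds for deterministic quasi-Newton methods.

Several ingredients of our proofs are borrowed. Dilation along gradient differences is due to Shor [19]. The determinant argument, and the absorption of a quadratic term by a linear one in (4.12), follow the analysis of online Newton methods [7, 22]. The trial step follows accelerated extragradient methods [15], and damping the momentum update follows [3]. Medians of batch estimates go back to [17], and multiplying independent estimates to remove bias is a standard statistical device.

In the lower bound, the links form Nemirovski's function [16]. Combining such a function with walls, so that informative queries must be robustly independent, is an idea from the memory lower bound of Marsden, Sharan, Sidford and Valiant [13]. In our construction it is sampling noise that keeps the method from learning the walls.

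## 7 Final Remarks

A batch method can learn the geometry of an ill-conditioned convex problem while keeping the leading sample cost of the stochastic gradient method. The variance correction (3.2) turns an accumulating bias in the metric into a martingale, which second moments suffice to control. In the batch model of Section 5, this efficiency necessarily requires more iterations than the noise-free problem does.

Several questions remain. The best dependence on dimension lies between $m^{8/7}$ and $m^2$, and we have not determined it. The lower bound is proved for nonsmooth objectives, and it does not cover function values or the reuse of one sample at several points. The upper bound takes $\lambda$, $\omega$, an initial gap and a sufficient stage length as inputs. Estimating these during the run, in the spirit of the test in [2], would make the method more practical. Our constants were chosen to simplify the proofs, and the method has not been tested numerically.

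## References

[1] R. Bollapragada, R. Byrd and J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, 28, 2018.

[2] R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134:127–155, 2012.

[3] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. In *NeurIPS*, 2022.

[4] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

[5] R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

[6] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 23, 2013.

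[7] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[8] A. Jambulapati, A. Sidford and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

[9] Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[10] I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[11] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[12] A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. In *NeurIPS*, 2025.

[13] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

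[14] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[15] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

[16] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Mathematical Programming*, 174, 2019.

[19] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[20] A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. In *NeurIPS*, 2023.

[21] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

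[22] T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. In *NeurIPS*, 2016.
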